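# Forward-backward-forward type methods with the optimal linear rate per resolvent evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the inclusion $0\in(A+B)x$ in a real Hilbert space, where $A$ is $L$-Lipschitz continuous, $B$ is maximal monotone and $A+B$ is $\delta$-strongly monotone. Thong (J. Ind. Manag. Optim. 22, 405–421 (2026)) proved that self-adaptive forward-backward-forward methods converge $R$-linearly when $A$ is monotone and $B$ is $\delta$-strongly monotone. We give an inertial forward-backward-forward method that converges $R$-linearly with rate
$$q_*=\frac{L}{\delta+\sqrt{L^2+\delta^2}}.$$
It needs two evaluations of $A$ and one resolvent of $B$ per iteration, and it uses neither $L$, nor $\delta$, nor a line search. We also prove that in infinite dimensions no deterministic method has a smaller worst-case rate per resolvent of $B$. This holds already in Thong's class, however often the method evaluates $A$ or its resolvent in between. For such methods, when $L$ and $\delta$ are known, the minimax relative error after $N$ resolvents of $B$ is exactly $q_*^N$.

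**Keywords:** forward-backward-forward method; strongly monotone; $R$-linear rate; self-adaptive step size; lower complexity bound

**Mathematics Subject Classification:** 47H05, 47J25, 65K15, 90C60

## 1. Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For an $L$-Lipschitz continuous mapping $A:H\to H$ and a maximal monotone mapping $B:H\to2^H$, we consider the problem
$$\text{find } p\in H \text{ such that } 0\in(A+B)p. \tag{1.1}$$
Variational inequalities, composite convex programs and convex-concave saddle point problems can be written in this form.

The forward-backward method [1, 2] alternates an explicit step on $A$ with the resolvent $J_{\lambda B}=(I+\lambda B)^{-1}$. It may diverge when the operators are only monotone. Tseng [3] removed this defect with a second forward step:
$$v_n=J_{\lambda_nB}(u_n-\lambda_nAu_n),\qquad u_{n+1}=v_n-\lambda_n(Av_n-Au_n). \tag{1.2}$$

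Thong [4] recently studied (1.2) for monotone $A$ and $\delta$-strongly monotone $B$, with the step size rule of Liu and Yang [5]:
$$\lambda_{n+1}=\min\left\{\frac{\mu\|u_n-v_n\|}{\|Au_n-Av_n\|},\ \lambda_n+\tau_n\right\},\qquad \mu\in(0,1),\quad \tau_n\ge0,\quad\sum_n\tau_n<\infty. \tag{1.3}$$
This rule needs neither $L$ nor a line search. Theorem 3.3 of [4] states that the iterates converge $R$-linearly if $\lambda_1>\mu/L$, and its proof gives the rate
$$\sqrt{1-\min\{(1-\mu^2)/2,\ \mu\delta/L\}}. \tag{1.4}$$
Inertial and relaxed versions are treated in the same paper. For related schemes see [6, 7], and for recent progress on step sizes without line search see [8].

It is natural to ask for the best possible rate in this setting, and whether it can be reached without knowing the constants. The answer involves the number
$$q_*:=\sqrt{1+(\delta/L)^2}-\delta/L=\frac{L}{\delta+\sqrt{L^2+\delta^2}}.$$
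The bound (1.4) is never below $1/\sqrt2$, whereas $q_*<L/(2\delta)$. For small $\delta/L$, (1.4) is about $1-\mu\delta/(2L)$, whereas $q_*$ is about $1-\delta/L$.

Several earlier results come close to these questions. Linear rates for Tseng-type steps follow from the hybrid proximal extragradient framework [9]. Le et al. [10] require strong monotonicity only of the sum $A+B$; with their largest admissible step, their factor is $\sqrt{(1+q_*^2)/2}$. The closest work is that of Yoon and Ryu [11]. Their anchored extragradient method SM-EAG+ has the rate $q_*$ for a single operator ($B=0$) when both $L$ and $\delta$ are known. Tight contraction factors of particular Douglas–Rachford schemes are computed in [12–14]. Lower bounds of order $(L/\delta)\log(1/\varepsilon)$ on the number of steps are known for saddle point problems [15, 16].

We prove the following.

1. If $A+B$ is $\delta$-strongly monotone, an inertial forward-backward-forward method has error at most $Cq_*^n$, where $C$ depends on the problem and on the starting values (Theorem 3.5). It makes the same number of evaluations per iteration as (1.2). It uses no knowledge of $L$ or $\delta$, and has no line search or restart. The mapping $A$ need not be monotone.

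2. Let $H$ be infinite-dimensional. For every deterministic method there is one problem in the class of [4] on which the relative error after $N$ calls to $B$ is at least $q_*^N$, for all $N$ (Theorem 3.8). Calls to $A$ and to its resolvent are not counted.

3. If $L$ and $\delta$ are known, a damped version of (1.2) has relative error at most $q_*^N$ (Theorem 3.1). Hence the lower bound is exact for every $N$ (Corollary 3.9).

To our knowledge, the first two statements are new. The upper bound in the third is a short combination of known ideas: the step size comes from [11], and the damping is that of the extragradient step in [17]. A change of algorithm is necessary, since (1.2)–(1.3) does not reach $q_*$ for any $\mu$ (Remark 3.2).

Section 2 collects the definitions and an elementary lemma. Section 3 contains the two methods and the lower bound, and Section 4 concludes.

## 2. Preliminaries

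A mapping $T:H\to2^H$ is *$\delta$-strongly monotone* if
$$\langle a-b,x-y\rangle\ge\delta\|x-y\|^2\qquad\text{whenever } a\in Tx,\ b\in Ty.$$
It is *monotone* if this holds with $\delta=0$, and *maximal monotone* if, in addition, it has no proper monotone extension.

We use two standard facts [18]. The resolvent $J_{\lambda B}$, $\lambda>0$, of a maximal monotone mapping is single-valued, defined on all of $H$ and nonexpansive. A continuous monotone mapping $H\to H$ is maximal monotone.

**Definition 2.1.** A sequence $\{x_n\}$ converges to $p$ *$R$-linearly with rate* $\rho\in[0,1)$ if $\|x_n-p\|\le C\rho^n$ for some constant $C$ and all $n$.

For $k>0$ we put $q(k):=\sqrt{1+k^2}-k$, so that $q_*=q(\delta/L)$. The function $q$ is strictly decreasing with values in $(0,1)$, and
$$1-q(k)^2=2k\,q(k),\qquad q(k)<\frac1{2k}. \tag{2.1}$$

**Lemma 2.2.** *Let $A$ be $L$-Lipschitz continuous, $B$ maximal monotone and $A+B$ $\delta$-strongly monotone with $\delta>0$. Then (1.1) has exactly one solution $p$, and*
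$$\delta\|v-p\|\le\|d\|\qquad\text{whenever } d\in(A+B)v. \tag{2.2}$$

*Proof.* Fix $\lambda\in(0,1/L)$. For each $z\in H$, the map $x\mapsto J_{\lambda B}(z-\lambda Ax)$ is a contraction. Its fixed point $Tz$ satisfies $z-Tz\in\lambda(A+B)Tz$. Strong monotonicity gives
$$\langle z-z',Tz-Tz'\rangle\ge(1+\lambda\delta)\|Tz-Tz'\|^2.$$
So $T$ is a contraction, and its fixed point $p$ solves (1.1). The inequality $\langle d,v-p\rangle\ge\delta\|v-p\|^2$ yields (2.2), and hence uniqueness. □

## 3. Main results

Let $L,\delta>0$. We work with the following conditions.

**Condition 3.1.** $A:H\to H$ is $L$-Lipschitz continuous and $B:H\to2^H$ is maximal monotone.

**Condition 3.2.** $A+B$ is $\delta$-strongly monotone.

**Condition 3.3.** $A$ is monotone and $B$ is $\delta$-strongly monotone.

Conditions 3.1 and 3.3 describe the class of [4], and Condition 3.3 implies Condition 3.2. The convergence theorems use only the weaker Condition 3.2, while the lower bound is proved under the stronger Condition 3.3. The solution of (1.1) is denoted by $p$.

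### 3.1. Damped Tseng's method

We first suppose that $L$ and $\delta$ are available. The backward step is taken longer than $1/L$, and the final forward step shorter.

**Algorithm 3.1.**

**Initialization:** Choose $u_0\in H$. Set $\lambda=1/(q_*L)$, $\gamma=q_*/L$ and $n=0$.

**Step 1.** Compute $v_n=J_{\lambda B}(u_n-\lambda Au_n)$.

**Step 2.** Compute $u_{n+1}=v_n-\gamma(Av_n-Au_n)$. Increase $n$ by one and return to Step 1.

**Theorem 3.1.** *Under Conditions 3.1 and 3.2, Algorithm 3.1 satisfies*
$$\|u_{n+1}-p\|\le q_*\|u_n-p\|\qquad\forall n\ge0.$$

*Proof.* Put $e=Av_n-Au_n$. Step 1 gives $u_n-v_n+\lambda e\in\lambda(A+B)v_n$, so
$$\langle u_n-v_n,v_n-p\rangle\ge\lambda\delta\|v_n-p\|^2-\lambda\langle e,v_n-p\rangle.$$
We also have $\|u_n-v_n\|\ge\|e\|/L$. By (2.1), $1+2\lambda\delta=q_*^{-2}$, and by definition $\lambda=q_*^{-2}\gamma$ and $L^{-2}=q_*^{-2}\gamma^2$. Therefore
$$\begin{aligned}
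\|u_n-p\|^2&=\|v_n-p\|^2+2\langle u_n-v_n,v_n-p\rangle+\|u_n-v_n\|^2\\
&\ge(1+2\lambda\delta)\|v_n-p\|^2-2\lambda\langle e,v_n-p\rangle+L^{-2}\|e\|^2\\
&=q_*^{-2}\|v_n-p-\gamma e\|^2=q_*^{-2}\|u_{n+1}-p\|^2.
\end{aligned}$$
This proves the claim. □

**Remark 3.2.** The method (1.2)–(1.3) is strictly slower in the worst case. Put $\kappa=\delta/L$. On $H=\mathbb R^2=\mathbb C$, take $Ax=iLx$ and $Bx=(\delta+i\omega)x$ with $\omega\in\mathbb R$, and start from $u_1\ne0$ with $\lambda_1>\mu/L$. We disregard the at most one value of $\omega$ for which $u_2=0$. For $n\ge2$ we have $\lambda_n=\mu/L$ and $u_{n+1}=\zeta u_n$, where
$$\zeta=i\mu+\frac{(1-i\mu)^2}{1+\mu\kappa+i\mu\omega/L}.$$
As $\omega$ varies, the reciprocal of the denominator traces the circle with center and radius $r=1/(2+2\mu\kappa)$, without the origin. Hence
$$\sup_\omega\operatorname{Re}\zeta=r(1-\mu^2)+r(1+\mu^2)=\frac{1}{1+\mu\kappa}.$$
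Moreover, $\zeta\to i\mu$ as $\omega\to\infty$. The worst-case rate is thus at least $\max\{\mu,1/(1+\mu\kappa)\}$. For every $\mu\in(0,1)$, this number exceeds $q_*$ and is at least $1/(1+\sqrt\kappa)$, whereas $q_*<1/(2\kappa)$.

### 3.2. Self-adaptive inertial Tseng's method

The proof of Theorem 3.1 applies strong monotonicity to the pair $(v_n,p)$. A method cannot observe this pair, so it cannot check an estimate of $\delta$ on it. We therefore use a scheme that contracts a residual $d_n\in(A+B)v_n$, and whose analysis involves only computed points.

For $x\ne y$ write $\ell(x,y)=\|Ax-Ay\|/\|x-y\|$, and put $\ell(x,x)=0$.

**Algorithm 3.2.**

**Initialization:** Choose $z\in H$ and $L_0,\delta_0>0$. Set $v_0=J_Bz$, $d_0=z-v_0+Av_0$ and $n=0$.

**Step 1.** If $d_n=0$, stop: $v_n=p$. Otherwise set
$$\kappa_n=\frac{\delta_n}{L_n},\qquad q_n=q(\kappa_n),\qquad\lambda_n=\frac1{q_nL_n},\qquad\gamma_n=\frac{q_n}{L_n},$$
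and compute
$$\begin{aligned}
u_n&=v_n-\gamma_nd_n,\\
v_{n+1}&=J_{\lambda_nB}(v_n-\lambda_nAu_n),\\
d_{n+1}&=\lambda_n^{-1}(v_n-v_{n+1})+Av_{n+1}-Au_n.
\end{aligned}$$

**Step 2.** Compute
$$\ell_n=\max\{\ell(u_n,v_n),\ \ell(u_n,v_{n+1})\},\qquad m_n=\frac{\langle d_n-d_{n+1},v_n-v_{n+1}\rangle}{\|v_n-v_{n+1}\|^2},$$
with $m_n=+\infty$ if $v_{n+1}=v_n$. Choose $\tau_n\ge0$ and update
$$L_{n+1}=\max\left\{\frac{L_n}{1+\tau_n},\ \ell_n\right\},\qquad\delta_{n+1}=\min\{(1+\tau_n)\delta_n,\ m_n\}. \tag{3.1}$$
Increase $n$ by one and return to Step 1.

**Remark 3.3.** Each iteration needs one resolvent and the two new values $Au_n$ and $Av_{n+1}$. No step is rejected. Eliminating $d_{n+1}$ gives
$$u_{n+1}=v_{n+1}+\frac{\gamma_{n+1}}{\lambda_n}(v_{n+1}-v_n)-\gamma_{n+1}(Av_{n+1}-Au_n),$$
which is Tseng's final forward step with an inertial term.

For $B=0$ and exact constants, Step 1 is SM-EAG+ [11] without its anchor. A predictor built from an element of $(A+B)v_n$ also appears in [19]. The update of $L_n$ is a multiplicative form of (1.3). Running minima of estimates of the strong convexity modulus were used for minimization in [20].

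By construction, $d_n\in(A+B)v_n$ for all $n$. Under Conditions 3.1 and 3.2 we thus have $\ell_n\le L$ and $m_n\ge\delta$. It follows by induction that
$$0<L_n\le\max\{L,L_0\},\qquad\delta_n\ge\min\{\delta,\delta_0\}. \tag{3.2}$$

The estimates $L_n$ and $\delta_n$ may be wrong at any step. The next lemma bounds the resulting loss by a fixed power of their correction, so that the losses telescope.

**Lemma 3.4.** *Assume Conditions 3.1 and 3.2, and let $d_n\ne0$. Then $\theta_n:=(1+\tau_n)^2\kappa_n/\kappa_{n+1}\ge1$, and*
$$\|d_{n+1}\|\le\theta_n^{100}\,q_n\|d_n\|. \tag{3.3}$$

*Proof.* Put
$$t=(1+\tau_n)\frac{L_{n+1}}{L_n},\qquad s=(1+\tau_n)\frac{\delta_n}{\delta_{n+1}}.$$
By (3.1), $t,s\ge1$, $\ell_n\le tL_n$ and $m_n\ge\delta_n/s$. Also $\theta:=\theta_n=ts\ge1$. Write $q=q_n$, $k=\kappa_n$ and
$$y=v_n-v_{n+1},\quad d=\frac{d_n}{L_n},\quad d^+=\frac{d_{n+1}}{L_n},\quad a=\frac{Av_n-Au_n}{L_n},\quad e=\frac{Av_{n+1}-Au_n}{L_n}.$$
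Step 1 gives $v_n-u_n=qd$, $\ v_{n+1}-u_n=qd-y$ and $d^+=qy+e$. The bounds on $\ell_n$ and $m_n$ become
$$\|a\|\le tq\|d\|,\qquad\|e\|\le t\|qd-y\|,\qquad\langle d-d^+,y\rangle\ge\frac ks\|y\|^2. \tag{3.4}$$

First, we show that
$$\|y\|\le9\theta^2q\|d\|. \tag{3.5}$$
We may assume $y\ne0$. Let $x=q\theta$, so that $q\le tq\le x$. Since $d_n-Av_n\in Bv_n$ and $d_{n+1}-Av_{n+1}\in Bv_{n+1}$, the monotonicity of $B$ gives $\langle d-qy-a,y\rangle\ge0$. Hence
$$q\|y\|\le(1+x)\|d\|. \tag{3.6}$$
The last two inequalities in (3.4) give
$$\Big(\frac ks+q\Big)\|y\|\le\|d\|+\|e\|\le(1+tq)\|d\|+t\|y\|,$$
and so
$$\Big(\frac ks+q-t\Big)\|y\|\le(1+x)\|d\|. \tag{3.7}$$

If $x\ge2/5$, then (3.6) yields
$$\|y\|\le\frac{1+x}{x^2}\,\theta^2q\|d\|\le\frac{35}4\,\theta^2q\|d\|.$$
If $x<2/5$, then $(1-x^2)/2-x>0$. Using (2.1), $tq=x/s$, $q\le x$ and $s\le\theta^2$, we get
$$q\Big(\frac ks+q-t\Big)=\frac1s\Big(\frac{1-q^2}2-x\Big)+\frac{x^2}{\theta^2}\ge\frac1{\theta^2}\Big(\frac{1-x^2}2-x+x^2\Big)=\frac{(1-x)^2}{2\theta^2}.$$
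In this case (3.7) yields
$$\|y\|\le\frac{2(1+x)}{(1-x)^2}\,\theta^2q\|d\|\le\frac{70}9\,\theta^2q\|d\|.$$
This proves (3.5). In particular, $\|qd-y\|\le10\theta^2q\|d\|$.

Next, we expand $\|e\|^2=\|d^+-qy\|^2$ and use (3.4) and $2kq=1-q^2$:
$$\begin{aligned}
\|d^+\|^2&=\|e\|^2+2q\langle d^+,y\rangle-q^2\|y\|^2\\
&\le t^2\|qd-y\|^2+2q\langle d,y\rangle-\Big(\frac{1-q^2}s+q^2\Big)\|y\|^2\\
&=q^2\|d\|^2+(t^2-1)\|qd-y\|^2+(1-q^2)\Big(1-\frac1s\Big)\|y\|^2.
\end{aligned}$$
Since $t,s\ge1$, we have
$$(t^2-1)+\Big(1-\frac1s\Big)\le(t^2-1)+(s^2-1)\le\theta^2-1.$$
With $r=\theta^2\ge1$, the bounds on $\|y\|$ and $\|qd-y\|$ therefore give
$$\|d^+\|^2\le\big(1+100r^2(r-1)\big)\,q^2\|d\|^2.$$
Finally, by the inequality between the arithmetic and geometric means,
$$r^{100}-1=(r-1)\sum_{j=0}^{99}r^j\ge100\,r^{99/2}(r-1)\ge100\,r^2(r-1).$$
Thus $\|d^+\|^2\le\theta^{200}q^2\|d\|^2$, which is (3.3). □

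We call $j$ a *Lipschitz hit* if $L_{j+1}=\ell_j$, and a *monotonicity hit* if $\delta_{j+1}=m_j$. The *warm-up rule* takes $\tau_n=0$ if hits of both kinds have occurred at indices smaller than $n$, and $\tau_n=1$ otherwise. It involves no knowledge of the problem.

**Theorem 3.5.** *Assume Conditions 3.1 and 3.2, and suppose that Algorithm 3.2 does not stop at the solution after finitely many steps.*

*(i) If $L_0\le L$, $\delta_0\ge\delta$ and $\tau:=\sum_n\tau_n<\infty$, then*
$$\delta\|v_n-p\|\le\|d_n\|\le\Big(\frac{\delta_0L}{\delta L_0}\exp(2\tau)\Big)^{100}q_*^n\,\|d_0\|\qquad\forall n\ge0,$$
*and $\limsup_n\|d_{n+1}\|/\|d_n\|\le q_*$.*

*(ii) With the warm-up rule and arbitrary $L_0,\delta_0>0$, the sequence $\{v_n\}$ converges to $p$ $R$-linearly with rate $q_*$.*

*(iii) Let $L_0,\delta_0>0$ be arbitrary, $\tau_n\to0$ and $\sum_n\tau_n=\infty$. Let $L',\delta'>0$ be such that, on some neighborhood of $p$, $A$ is $L'$-Lipschitz continuous and $A+B$ is $\delta'$-strongly monotone. Then*
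$$\limsup_{n\to\infty}\|v_n-p\|^{1/n}\le q(\delta'/L').$$

*Proof.* Let $\Pi_n=\prod_{j<n}(1+\tau_j)$. Then $\prod_{j<n}\theta_j=\Pi_n^2\kappa_0/\kappa_n$, so (2.2) and Lemma 3.4 give
$$\delta\|v_n-p\|\le\|d_n\|\le\Big(\frac{\Pi_n^2\kappa_0}{\kappa_n}\Big)^{100}\Big(\prod_{j<n}q_j\Big)\|d_0\|. \tag{3.8}$$

(i) By (3.2), $\kappa_n\ge\delta/L$, and hence $q_n\le q_*$, for all $n$. Since $\Pi_n\le\exp(\tau)$, the first claim follows from (3.8). The numbers $\theta_n\ge1$ have bounded partial products, so $\theta_n\to1$. The second claim now follows from (3.3).

(ii) A Lipschitz hit at $j$ gives $L_{j+1}\le L$, and then $L_n\le L$ for all $n>j$. Likewise, a monotonicity hit at $j$ gives $\delta_n\ge\delta$ for all $n>j$. If hits of both kinds occur before some index $n_0$, we apply (i) to the run started from $(v_{n_0},d_{n_0},L_{n_0},\delta_{n_0})$, with $\tau=0$.

Otherwise $\tau_n=1$ for all $n$, and either $L_n=2^{-n}L_0$ for all $n$, or $\delta_n=2^n\delta_0$ for all $n$. By (3.2), there is $c>0$ with $\kappa_n\ge c2^n$ for all $n$. By (2.1), $q_n\le2^{-n-1}/c$. Then (3.8) gives
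$$\delta\|v_n-p\|\le(2^n\kappa_0/c)^{100}\,c^{-n}\,2^{-n(n+1)/2}\,\|d_0\|,$$
which is $O(q_*^n)$.

(iii) Here $\Pi_n\to\infty$ and $\Pi_n^{1/n}\to1$. Suppose that $\ell_n\le\bar L$ and $m_n\ge\bar\delta$ for all $n\ge n_0$, where $\bar L,\bar\delta>0$. By (3.1), for $n\ge n_0$,
$$L_n\le\max\{\bar L,\ L_{n_0}\Pi_{n_0}/\Pi_n\},\qquad\delta_n\ge\min\{\bar\delta,\ \delta_{n_0}\Pi_n/\Pi_{n_0}\}.$$
Hence $\kappa_n\ge\bar\delta/\bar L$ for all large $n$, and (3.8) shows that
$$\limsup_{n\to\infty}\|d_n\|^{1/n}\le q(\bar\delta/\bar L). \tag{3.9}$$

Taking $(\bar L,\bar\delta)=(L,\delta)$, we obtain $d_n\to0$ and $v_n\to p$. The numbers $\gamma_n\le1/(2\delta_n)$ are bounded by (3.2), so $u_n\to p$ as well. Consequently $\ell_n\le L'$ and $m_n\ge\delta'$ for all large $n$. Thus (3.9) holds with $(\bar L,\bar\delta)=(L',\delta')$, and (2.2) finishes the proof. □

**Remark 3.6.** The requirement $L_0\le L$ in (i) corresponds to the hypothesis $\lambda_1>\mu/L$ of [4]. Both initial requirements in (i) can be met without knowing $L$ or $\delta$. One may take for $L_0$ any positive quotient $\ell(x,y)$, and for $\delta_0$ any finite quotient of the same form as $m_n$.

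The exponent $100$ has not been optimized. It affects the iteration count only through an additive term that does not depend on the required accuracy. If $L_0=L$, $\delta_0=\delta$ and $\tau_n\equiv0$, then $\theta_n\equiv1$, and $\|d_{n+1}\|\le q_*\|d_n\|$ at every step.

### 3.3. Optimality of the rate

We now show that the rate $q_*$ cannot be lowered by inertia, relaxation, additional forward steps or any other deterministic device.

**Definition 3.7.** An *$A$-query* asks for $Ax$ or $J_{\lambda A}x$. A *$B$-query* asks for $J_{\lambda B}x$ or, if $B$ is single-valued, for $Bx$.

A *deterministic splitting method* starts from a given point $x_0$ and makes a sequence of queries. On each problem of the class considered, it makes finitely many $A$-queries before the first $B$-query and between consecutive $B$-queries. For each $N\ge1$, it announces a point $x_N$ after the $N$th $B$-query and before the next one. The type of each query, its data $x\in H$ and $\lambda>0$, and the points $x_N$ are arbitrary functions of $x_0$, the constants of the class and the earlier answers.

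A method that stops is continued with dummy queries. No linear span assumption is made. The definition covers the three algorithms of [4], Algorithms 3.1 and 3.2, and Douglas–Rachford splitting.

The proof below uses a resisting oracle [21] and a chain whose links are shared alternately between two operators, as in [16, 22, 23]. The exact constant comes from giving the links of $B$ the weight $\sqrt{L^2+\delta^2}$ and those of $A$ the weight $L$.

**Theorem 3.8.** *Let $H$ be infinite-dimensional, $L,\delta>0$ and $x_0\in H$. For every deterministic splitting method there are continuous affine mappings $A,B$ satisfying Conditions 3.1 and 3.3, with $p\ne x_0$, such that*
$$\|x_N-p\|\ge q_*^N\|x_0-p\|\qquad\forall N\ge0.$$

*Proof.* After a translation we may assume $x_0=0$. We carry along a parameter $\nu\in[0,\delta]$. It equals $0$ in the present theorem and is needed only for Corollary 3.10. Put $q=q_*$ and $\beta=\sqrt{L^2+\delta^2}$, so that
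$$Lq=\beta-\delta,\qquad(\beta+\delta)q=L. \tag{3.10}$$

First, we define the problem for a given orthonormal sequence $e_0,e_1,\dots$. Let
$$W_kx=\langle x,e_k\rangle e_{k+1}-\langle x,e_{k+1}\rangle e_k,\qquad R_N=\sum_{0\le j<N}W_{2j},\qquad S_N=\sum_{0\le j<N}W_{2j+1},$$
for $N\in\{0,1,\dots,\infty\}$. The terms of each sum act on mutually orthogonal planes. Hence $R_N$ and $S_N$ are skew-adjoint and have norm at most $1$. Define
$$A_Nx=\nu x+LR_Nx,\qquad B_Nx=(\delta-\nu)x+\beta(S_Nx-e_0),$$
and let $A=A_\infty$ and $B=B_\infty$. For $\nu=0$, each pair $(A_N,B_M)$ satisfies Conditions 3.1 and 3.3. Note that $A_N$ depends only on $e_0,\dots,e_{2N-1}$, and $B_N$ only on $e_0,\dots,e_{2N}$.

Consider the vector
$$p=\sum_{j\ge0}q^j(e_{2j}-qe_{2j+1}).$$
A direct calculation gives
$$R_\infty p=\sum_{j\ge0}q^j(qe_{2j}+e_{2j+1}),\qquad S_\infty p-e_0=-\sum_{j\ge0}q^j(e_{2j}+qe_{2j+1}).$$
By (3.10),
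$$(A+B)p=\sum_{j\ge0}q^j\big[(\delta+Lq-\beta)e_{2j}+(L-\delta q-\beta q)e_{2j+1}\big]=0.$$
So $p$ is the solution of (1.1). Its tails satisfy
$$\sum_{k\ge2N}\langle p,e_k\rangle^2=q^{2N}\|p\|^2\qquad\forall N\ge0. \tag{3.11}$$

Next, we prove the following claim. *If $x\perp e_k$ for all $k\ge2N$, then a query at $x$ has the same answer for $A_M$ as for $A_N$, and the same answer for $B_M$ as for $B_N$, whenever $N\le M\le\infty$.*

For direct evaluations this holds because $W_kx=0$ for $k\ge2N$. If $y=J_{\lambda A_N}x$, then
$$(1+\lambda\nu)y=x-\lambda LR_Ny\in\operatorname{span}\{x,e_0,\dots,e_{2N-1}\}.$$
Thus $W_ky=0$ for $k\ge2N$. It follows that $A_My=A_Ny$, and so $y=J_{\lambda A_M}x$. Similarly, if $y=J_{\lambda B_N}x$, then
$$(1+\lambda(\delta-\nu))y=x-\lambda\beta(S_Ny-e_0)\in\operatorname{span}\{x,e_0,\dots,e_{2N}\}.$$
Thus $W_ky=0$ for $k\ge2N+1$. It follows that $B_My=B_Ny$, and so $y=J_{\lambda B_M}x$. The claim is proved.

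Finally, we choose the vectors $e_k$ while the method runs. Suppose that $N\ge0$ $B$-queries have been answered and that $e_0,\dots,e_{2N-1}$ have been chosen. We answer all further $A$-queries with $A_N$, until the next $B$-query is made.

That query does occur. Indeed, by the claim and the choice of vectors described next, all answers so far are those of an admissible pair. This pair is $(A_N,B_{N-1})$ if $N\ge1$, and $A_0$ with any admissible $B$ if $N=0$.

When the $(N+1)$st $B$-query is made, we choose orthonormal vectors $e_{2N},e_{2N+1}$ that are orthogonal to

- the vectors $e_0,\dots,e_{2N-1}$,
- the announced points $x_0,\dots,x_N$,
- all query points so far, including the present one.

These are finitely many vectors, so the choice is possible. We then answer the query with $B_N$.

This procedure defines the whole sequence $\{e_k\}$. Every query answered with $A_N$ or $B_N$ is made at a point orthogonal to all $e_k$ with $k\ge2N$. By the claim, all answers are the correct ones for $(A,B)$. Since the method is deterministic, the run just described is its run on $(A,B)$. In this run $x_N\perp e_k$ for all $k\ge2N$, and (3.11) gives $\|x_N-p\|\ge q^N\|p\|$. □

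One problem serves for all $N$ in Theorem 3.8. On this problem, the announced points do not converge $R$-linearly with any rate $\rho<q_*$, whatever the constant $C$. So Algorithm 3.2, which is given neither $L$ nor $\delta$, attains the best rate available to deterministic methods that are given both.

Theorems 3.1 and 3.8 together determine the minimax error.

**Corollary 3.9.** *Let $H$ be infinite-dimensional, $L,\delta>0$ and $N\ge0$. Then*
$$\min_{\text{methods}}\ \sup_{(A,B)}\ \frac{\|x_N-p\|}{\|x_0-p\|}=q_*^N.$$
*The minimum is over deterministic splitting methods, and the supremum is over the pairs that satisfy Conditions 3.1 and 3.3 and have $p\ne x_0$. Algorithm 3.1, with $x_N=u_N$, attains the minimum.*

The same argument applies when the strong monotonicity is shared between the two operators.

**Corollary 3.10.** *Let $H$ be infinite-dimensional, $0\le\nu<\Lambda$, $\eta\ge0$ and $\nu+\eta>0$. Consider the pairs in which $A$ is $\nu$-strongly monotone and $\Lambda$-Lipschitz continuous, and $B$ is maximal monotone and $\eta$-strongly monotone. Over this class, the minimax relative error of deterministic splitting methods after $N$ $B$-queries equals*
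$$q\Big(\frac{\nu+\eta}{\sqrt{\Lambda^2-\nu^2}}\Big)^N.$$

*Proof.* Put $L=\sqrt{\Lambda^2-\nu^2}$ and $\delta=\nu+\eta$. For all $x,y\in H$,
$$\|(Ax-Ay)-\nu(x-y)\|^2\le(\Lambda^2-2\nu^2+\nu^2)\|x-y\|^2=L^2\|x-y\|^2.$$
So the pair $(A-\nu I,\ B+\nu I)$ satisfies Conditions 3.1 and 3.2 and has the same solution. Its resolvent costs one $B$-query, because
$$J_{\lambda(B+\nu I)}x=J_{\frac{\lambda}{1+\lambda\nu}B}\Big(\frac{x}{1+\lambda\nu}\Big).$$
Theorem 3.1 gives the upper bound.

For the lower bound, we use the proof of Theorem 3.8 with this value of $\nu$. Since $R_N$ is skew-adjoint with norm at most $1$, each $A_N=\nu I+LR_N$ is $\nu$-strongly monotone and $\Lambda$-Lipschitz continuous. Each $B_M$ is continuous and $\eta$-strongly monotone. Hence all the pairs used there belong to the present class. □

For $\eta=0$, the rate in Corollary 3.10 is $\sqrt{(\Lambda-\nu)/(\Lambda+\nu)}$. This is the factor that Giselsson [12] obtained for optimally tuned Peaceman–Rachford splitting. Thus no deterministic splitting method improves that factor per resolvent of $B$, and it can be reached without the resolvent of $A$.

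## 4. Conclusions

For the strongly monotone inclusions studied in [4], the best worst-case linear rate per resolvent of $B$, among deterministic methods in infinite dimensions, is $L/(\delta+\sqrt{L^2+\delta^2})$. An inertial forward-backward-forward method attains this rate without a line search and without knowledge of $L$ or $\delta$. For this it suffices that $A$ is Lipschitz continuous, $B$ is maximal monotone and the sum is strongly monotone.

We do not claim that two evaluations of $A$ per iteration are the fewest possible, or that the constant in Theorem 3.5(i) is sharp. The lower bound does not address randomized methods or spaces of fixed finite dimension.

## References

1. P. L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.*, **16** (1979), 964–979.
2. G. B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, *J. Math. Anal. Appl.*, **72** (1979), 383–390.
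3. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.*, **38** (2000), 431–446.
4. D. V. Thong, Linear convergence of forward-backward-forward type methods, *J. Ind. Manag. Optim.*, **22** (2026), 405–421.
5. H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, *Comput. Optim. Appl.*, **77** (2020), 491–508.
6. R. I. Boţ, M. Sedlmayer, P. T. Vuong, A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs, arXiv:2003.07886.
7. J. J. Maulén, F. Roldán, C. Vega, Relaxed and inertial nonlinear forward-backward algorithm, arXiv:2507.18856.
8. H. Ou, A. Themelis, P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936.
9. M. Marques Alves, R. D. C. Monteiro, B. F. Svaiter, Regularized HPE-type methods for solving monotone inclusions with improved pointwise iteration-complexity bounds, *SIAM J. Optim.*, **26** (2016), 2730–2743.
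10. B. K. Le, M. T. Tran, T. T. T. Pham, K. T. Vo, Reducing the Lipschitz constant in Tseng algorithm and the convergence analysis, arXiv:2609.29552.
11. T. Yoon, E. K. Ryu, Accelerated minimax algorithms flock together, arXiv:2205.11093.
12. P. Giselsson, Tight global linear convergence rate bounds for Douglas–Rachford splitting, *J. Fixed Point Theory Appl.*, **19** (2017), 2241–2270.
13. E. K. Ryu, A. B. Taylor, C. Bergeling, P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, *SIAM J. Optim.*, **30** (2020), 2251–2271.
14. L. Briceño-Arias, F. Roldán, A. Taylor, Douglas–Rachford algorithm with relaxed resolvents: convergence and tight linear rates, arXiv:2611.21377.
15. J. Zhang, M. Hong, S. Zhang, On lower iteration complexity bounds for the convex concave saddle point problems, *Math. Program.*, **194** (2022), 901–935.
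16. A. Beznosikov, G. Scutari, A. Rogozin, A. Gasnikov, Distributed saddle-point problems under data similarity, *Advances in Neural Information Processing Systems*, **34** (2021).
17. R. Jiang, Q. Jin, A. Mokhtari, Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence, *Conference on Learning Theory*, 2023.
18. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.
19. Y. Cai, A. Oikonomou, W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, *International Conference on Machine Learning*, 2024.
20. M. Barré, A. Taylor, A. d'Aspremont, Complexity guarantees for Polyak steps with momentum, *Conference on Learning Theory*, 2020.
21. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
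22. Y. Arjevani, O. Shamir, Communication complexity of distributed convex learning and optimization, *Advances in Neural Information Processing Systems*, **28** (2015).
23. B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems*, **29** (2016).
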